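\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Gr}[1]{\mathsf{#1}}
\newcommand{\V}[1]{\mathsf{V}(#1)}
\newcommand{\CoG}[1]{\mathsf{K}_{#1}}
\newcommand{\Bor}[1]{\mathsf{B}(#1,\varepsilon)}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\naturals}{\mathbb{N}}
\newcommand{\Hom}{\mathcal{H}}

\begin{document}

\title{The Smallest Chromatic Number of a Strong Product, and the Lov\'{a}sz $\theta$-Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sason bounded the chromatic number of a strong product from below in terms of the orders and Lov\'{a}sz $\theta$-functions of its factors, and obtained exact values when this bound is tight for every factor. This paper asks what happens when it is not. It is proved that the smallest chromatic number of a strong product of $k$ graphs with prescribed chromatic numbers $a_1,\ldots,a_k\ge2$ is $\max_\ell a_\ell+2^k-2$. For two factors, Vesztergombi's lower bound of 1979 is therefore sharp for all such pairs of chromatic numbers. The minimum is also determined when the clique numbers are prescribed as well. Consequently, the additive error of the $\theta$-bound can be arbitrarily large and yet remain constant over any prescribed finite range of strong powers. A second construction shows that, for every triangle-free graph $\Gr{H}$ with an edge and every sufficiently large $a$, some $a$-chromatic graph has a strong product with $\Gr{H}$ of chromatic number $a+2$. Hence, although the $\theta$-function can replace the clique number in the multiplicative lower bound, it cannot do so in the additive bound of Klav\v{z}ar and Milutinovi\'{c}.
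\end{abstract}

\section{Introduction}
\label{sec:intro}

Colorings of strong products entered information theory through Witsenhausen's work on zero-error source coding with side information \cite{Witsenhausen}. There, the number of messages needed for $k$ source symbols is the chromatic number of the $k$-fold strong power of a graph. This is the covering counterpart of Shannon's capacity problem \cite{Shannon}, and the Lov\'{a}sz $\theta$-function \cite{Lovasz} supplies a computable bound in both settings.

For a finite graph $\Gr{G}$, write $\rho(\Gr{G})\triangleq|\V{\Gr{G}}|/\theta(\Gr{G})$. Sason \cite[Proposition~4]{Sason} proved the leftmost inequality in
\begin{equation}
\label{eq:sason}
\Biggl\lceil\prod_{\ell=1}^k\rho(\Gr{G}_\ell)\Biggr\rceil
\le\chi(\Gr{G}_1\boxtimes\ldots\boxtimes\Gr{G}_k)
\le\prod_{\ell=1}^k\chi(\Gr{G}_\ell),
\end{equation}
the rightmost one being classical. For vertex-transitive or strongly regular factors, he showed that this lower bound is at least the product of the clique numbers. He then used it to determine chromatic numbers of products built from the Schl\"{a}fli, Shrikhande, Hall--Janko, Chang and Perkel graphs. All of these graphs satisfy $\rho=\chi$, which raises a question. If the factors have $\chi>\rho$, must their gaps multiply, or at least add up, in the product?

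The known lower bounds that involve the chromatic number of a factor are additive. Vesztergombi \cite{Vesztergombi} proved that $\chi(\Gr{G}\boxtimes\Gr{H})\ge\max\{\chi(\Gr{G}),\chi(\Gr{H})\}+2$ if both graphs have an edge. Klav\v{z}ar and Milutinovi\'{c} \cite{KM} (see also \cite{Stahl}, and \cite{EW} for a recent account) extended this to
\begin{equation}
\label{eq:KM}
\chi(\Gr{G}\boxtimes\Gr{H})\ge\chi(\Gr{G})+2\omega(\Gr{H})-2,
\end{equation}
provided that $\Gr{G}$ has an edge. This raises a second question. Can $\rho(\Gr{H})$ replace the clique number in \eqref{eq:KM}, as it does in the multiplicative bound?

Equality in \eqref{eq:KM} is known when $\Gr{H}$ is complete and $\Gr{G}$ is a suitable Kneser graph \cite{KM,Stahl}. For two $a$-chromatic factors these examples use $3a-2$ colors, and iterating them for $k$ factors gives $2^k+(2^k-1)(a-2)$ colors. \v{Z}erovnik \cite{Zerovnik} showed that $2^k+1$ colors suffice for a product of $k$ long odd cycles, which settles the case $a=3$. Savings of this kind in source coding were studied by Alon and Orlitsky \cite{AO}. To our knowledge, the minimum has not been determined for larger chromatic numbers. For the direct product, Raanes \cite{Raanes} recently used generalized Borsuk graphs to obtain $4$-colorable products of highly chromatic graphs. The direct product is only a subgraph of the strong product, so that result gives no upper bound here.

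Both questions have negative answers. Our contributions are the following.
\begin{enumerate}[(1)]
\item The chromatic number of a strong product of sufficiently fine Borsuk graphs is computed exactly (Proposition~\ref{prop:borsuk}).
\item The smallest chromatic number of a strong product is determined for all prescribed chromatic numbers $a_\ell\ge2$ of its factors, with or without prescribed clique numbers (Corollary~\ref{cor:min}). For $k$ factors that are $a$-chromatic, it is $2^k+a-2$.
\item For every $a\ge3$ and $K\in\naturals$, there is a connected regular graph for which the lower bound in \eqref{eq:sason} errs by exactly $a-3$ on each of its first $K$ strong powers (Corollary~\ref{cor:theta}).
\item If one symbol of a source requires $b\ge2$ bits in Witsenhausen's fixed-length problem, then the least possible cost of $k$ symbols is $\max\{b,k+1\}$ bits (Corollary~\ref{cor:bits}).
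\item Let $\Gr{H}$ be any finite graph whose closed neighborhoods are $\omega(\Gr{H})$-colorable, such as a triangle-free graph. Then \eqref{eq:KM} is attained for every sufficiently large value of $\chi(\Gr{G})$, however large $\rho(\Gr{H})$ may be (Proposition~\ref{prop:fixed} and Corollary~\ref{cor:fixed}).
\end{enumerate}

Section~\ref{sec:prelim} collects the notation and the known facts that are used. The results are stated and discussed in Section~\ref{sec:results}, and their proofs are given in Section~\ref{sec:proofs}.

\section{Preliminaries}
\label{sec:prelim}

Let $[n]=\{1,\ldots,n\}$. Graphs are simple and undirected. They are also finite, except for Borsuk graphs and their products. Adjacency is written $u\sim v$, and $N[w]$ consists of $w$ and its neighbors. The complete graph on $m$ vertices is $\CoG{m}$.

In the \emph{strong product} $\Gr{G}_1\boxtimes\ldots\boxtimes\Gr{G}_k$, two distinct $k$-tuples of vertices are adjacent if their entries are equal or adjacent in every coordinate. The $k$-fold strong power is $\Gr{G}^{\boxtimes k}$. A \emph{homomorphism} $\Gr{G}\to\Gr{H}$ is a map of vertices that preserves adjacency, and its existence implies $\chi(\Gr{G})\le\chi(\Gr{H})$. Homomorphisms of the factors induce a homomorphism of their strong products.

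Besides \eqref{eq:sason}, two properties of the $\theta$-function are needed \cite{Lovasz}. First, $\theta(\Gr{G})\le\chi(\overline{\Gr{G}})$. Second, a $d$-regular graph with $d\ge1$ and smallest eigenvalue $\lambda_{\min}$ satisfies
\begin{equation}
\label{eq:ratio}
\rho(\Gr{G})\ge1-\frac{d}{\lambda_{\min}}.
\end{equation}

\begin{definition}
Let $p\ge0$ be an integer, and let $0<\varepsilon\le\frac23$. The \emph{Borsuk graph} $\Bor{p}$ has the unit sphere $\Sph^p\subset\Reals^{p+1}$ as its vertex set, with $x\sim x'$ if $\|x+x'\|<\varepsilon$.
\end{definition}

This graph is triangle-free, since $2x=(x+x')-(x'+x'')+(x''+x)$. It contains $\Bor{p'}$ for every $p'\le p$.

\begin{definition}
For a finite graph $\Gr{X}$ and a finite set of colors $L\subset\naturals$, let $\Hom(\Gr{X},L)$ be the space of maps $c$ that assign to each vertex a probability vector supported in $L$, such that adjacent vertices get vectors with disjoint supports. A color is \emph{used} by $c$ if it lies in one of these supports.
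\end{definition}

This space is Lov\'{a}sz's complex $\mathrm{Hom}(\Gr{X},\CoG{|L|})$, whose cells are products of simplices \cite{BK}. We rely on three known results.
\begin{enumerate}[(a)]
\item By the Borsuk--Ulam theorem, $\chi(\Bor{p})\ge p+2$ (see \cite{Matousek}). By the de~Bruijn--Erd\H{o}s theorem \cite{dBE}, some finite subgraph satisfies the same inequality.
\item Gale's lemma \cite{Gale}, in its moment-curve form (see \cite[Section~3.5]{Matousek}): if $f$ is a nonzero real polynomial of degree at most $d$ and $b\in\naturals$, then at least $b$ of the numbers $(-1)^jf(j)$, $j\in[d+2b]$, are positive. In particular, there are $d+2b$ linear forms on $\Reals^{d+1}$ of which at least $b$ are positive at each nonzero point.
\item \cite[Proposition~4.5]{BK}: if $|L|\ge\kappa$, then $\Hom(\CoG{\kappa},L)$ is homotopy equivalent to a wedge of spheres of dimension $|L|-\kappa$. Hence, for $0\le i<|L|-\kappa$, every continuous map from an $i$-sphere into this space extends over the $(i+1)$-ball.
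\end{enumerate}

\section{Theorems, Discussions and Examples}
\label{sec:results}

\subsection{The smallest chromatic number of a strong product}
\label{sub:min}

For small $\varepsilon$, the graph $\Bor{p}$ needs $p$ more colors than an edge does. The first result shows that a strong product of such graphs pays only the largest of these excesses.

\begin{proposition}
\label{prop:borsuk}
Let $k,m\in\naturals$, and let $p_1,\ldots,p_k\ge0$ be integers. For all sufficiently small $\varepsilon>0$, depending on these parameters,
\begin{equation}
\label{eq:borsuk}
\chi\bigl(\Bor{p_1}\boxtimes\ldots\boxtimes\Bor{p_k}\boxtimes\CoG{m}\bigr)
=m\,2^k+\max_{\ell\in[k]}p_\ell.
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Section~\ref{pf:borsuk}.
\end{IEEEproof}

\begin{corollary}
\label{cor:min}
Let $a_1,\ldots,a_k\ge2$ be integers.
\begin{enumerate}[(a)]
\item Over all finite graphs with $\chi(\Gr{G}_\ell)=a_\ell$ for $\ell\in[k]$,
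\begin{equation}
\label{eq:min1}
\min\chi(\Gr{G}_1\boxtimes\ldots\boxtimes\Gr{G}_k)=\max_{\ell\in[k]}a_\ell+2^k-2.
\end{equation}
The minimum is attained by connected, regular and triangle-free graphs.
\item Let $2\le\omega_\ell\le a_\ell$ be integers, and let $\Omega=\omega_1\cdots\omega_k$. Over all finite, not necessarily connected, graphs with $\chi(\Gr{G}_\ell)=a_\ell$ and $\omega(\Gr{G}_\ell)=\omega_\ell$ for $\ell\in[k]$,
\begin{equation}
\label{eq:min2}
\min\chi(\Gr{G}_1\boxtimes\ldots\boxtimes\Gr{G}_k)
=\max\biggl\{\Omega,\ \max_{\ell\in[k]}\Bigl(a_\ell+\frac{2\Omega}{\omega_\ell}-2\Bigr)\biggr\}.
\end{equation}
\end{enumerate}
In both items, factors with the same prescribed parameters can be taken to be identical.
\end{corollary}
\begin{IEEEproof}
See Section~\ref{pf:min}.
\end{IEEEproof}

\begin{example}
There is a graph with $\chi(\Gr{G})=100$ and $\chi(\Gr{G}\boxtimes\Gr{G})=102$. The Kneser construction uses $298$ colors for two $100$-chromatic factors, and the upper bound in \eqref{eq:sason} is $10^4$.
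\end{example}

\begin{remark}
Suppose that equal coordinates are relaxed to nearby coordinates in the definition of $\Bor{p}^{\boxtimes k}$, while one pair of coordinates is still required to be nearly antipodal. The result is a generalized Borsuk graph of $(\Sph^p)^k$ for the group $\mathbb{Z}_2^k$. This space has index $kp$, because the top mod-2 cohomology class of $(\Reals\mathrm{P}^p)^k$ is pulled back from the classifying space. By \cite[Theorems~3.3 and~3.4]{MF}, the relaxed graph needs at least $2^k+kp$ colors. A proof of \eqref{eq:borsuk} must therefore exploit exact equality of coordinates, which is done in Lemma~\ref{lem:signs}.
\end{remark}

\subsection{The error of the $\theta$-bound, and zero-error source coding}
\label{sub:theta}

The next result answers the first question of Section~\ref{sec:intro}.

\begin{corollary}
\label{cor:theta}
For all integers $a\ge3$ and $K\ge1$, there is a finite, connected and regular graph $\Gr{G}$ with $\chi(\Gr{G})=a$ such that
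\begin{equation}
\label{eq:error}
\bigl\lceil\rho(\Gr{G})^k\bigr\rceil=2^k+1,\qquad
\chi(\Gr{G}^{\boxtimes k})=2^k+a-2,\qquad k\in[K].
\end{equation}
\end{corollary}
\begin{IEEEproof}
See Section~\ref{pf:theta}.
\end{IEEEproof}

The graph has to depend on $K$. Indeed, $\rho(\Gr{G})>2$, so \eqref{eq:sason} rules out \eqref{eq:error} for large $k$. With larger cliques, the error of the $\theta$-bound can even disappear in the square.

\begin{example}
Let $\omega\ge3$ and $a=(\omega-1)^2+1$. By \eqref{eq:min2}, there is a graph with clique number $\omega$ and chromatic number $a$ whose strong square is $\omega^2$-colorable, and no larger $a$ has this property. Let $n_0$ be its order, and form $\Gr{G}$ by adding $N$ disjoint copies of $\CoG{\omega}$. This changes neither chromatic number, and $\theta(\Gr{G})\le\chi(\overline{\Gr{G}})\le n_0+N$. Together with \eqref{eq:sason}, this gives $\frac{n_0+N\omega}{n_0+N}\le\rho(\Gr{G})\le\omega$. For large $N$, it follows that
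\[
\lceil\rho(\Gr{G})\rceil=\omega,\qquad\chi(\Gr{G})=(\omega-1)^2+1,\qquad
\lceil\rho(\Gr{G})^2\rceil=\chi(\Gr{G}^{\boxtimes2})=\omega^2.
\]
\end{example}

In Witsenhausen's problem \cite{Witsenhausen}, a memoryless source with side information at the receiver is described by a characteristic graph $\Gr{G}$, which can be any finite graph. An optimal fixed-length zero-error code for $k$ symbols has $b_k(\Gr{G})\triangleq\lceil\log_2\chi(\Gr{G}^{\boxtimes k})\rceil$ bits.

\begin{corollary}
\label{cor:bits}
For all integers $b\ge2$ and $k\ge1$,
\[
\min\bigl\{b_k(\Gr{G}):\,b_1(\Gr{G})=b\bigr\}=\max\{b,\,k+1\}.
\]
In particular, some source requires $b$ bits for one symbol and the same $b$ bits for $b-1$ symbols.
\end{corollary}
\begin{IEEEproof}
See Section~\ref{pf:bits}.
\end{IEEEproof}

\subsection{Strong products with a fixed factor}
\label{sub:fixed}

In Corollary~\ref{cor:min}, all factors are chosen freely. We now fix one factor $\Gr{H}$ and choose the other. Let
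\[
s(\Gr{H})\triangleq\max_{w\in\V{\Gr{H}}}\chi\bigl(\Gr{H}[N[w]]\bigr)
\]
be the largest chromatic number of a subgraph induced by a closed neighborhood. Clearly, $\omega(\Gr{H})\le s(\Gr{H})\le\chi(\Gr{H})$.

\begin{proposition}
\label{prop:fixed}
Let $\Gr{H}$ be a graph of order $h$ and maximum degree $\Delta$, and let $p\ge12h(\Delta+1)$ be an integer. For all sufficiently small $\varepsilon>0$,
\begin{equation}
\label{eq:fixed}
p+2\omega(\Gr{H})\le\chi\bigl(\Bor{p}\boxtimes\Gr{H}\bigr)\le p+2s(\Gr{H}).
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Section~\ref{pf:fixed}.
\end{IEEEproof}

This answers the second question of Section~\ref{sec:intro}.

\begin{corollary}
\label{cor:fixed}
The following statements hold for finite graphs.
\begin{enumerate}[(a)]
\item Let $\Gr{H}$ have order $h$ and maximum degree $\Delta$, and suppose that $s(\Gr{H})=\omega(\Gr{H})$. For every integer $a\ge12h(\Delta+1)+2$,
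\[
\min_{\chi(\Gr{G})=a}\chi(\Gr{G}\boxtimes\Gr{H})=a+2\omega(\Gr{H})-2,
\]
and the minimum is attained by a connected regular graph.
\item Let $\Gr{H}$ have an edge. There is a graph $\Gr{G}$ with an edge and with $\chi(\Gr{G}\boxtimes\Gr{H})=\chi(\Gr{G})+2$ if and only if $\Gr{H}$ is triangle-free.
\item For every $R>0$, there are connected regular graphs $\Gr{G}$ and $\Gr{H}$, each with an edge, such that $\rho(\Gr{H})\ge R$ and $\chi(\Gr{G}\boxtimes\Gr{H})=\chi(\Gr{G})+2$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
See Section~\ref{pf:corfixed}.
\end{IEEEproof}

\begin{example}
The $M_{22}$ graph $\Gr{H}$ is a triangle-free strongly regular graph on $77$ vertices, with $\theta(\Gr{H})=21$ \cite{Sason}. By \eqref{eq:sason}, $\chi(\CoG{2}\boxtimes\Gr{H})\ge8$, so multiplying an edge by $\Gr{H}$ costs at least six additional colors. Multiplying a suitable highly chromatic graph by $\Gr{H}$ costs only two. For the Shrikhande graph, every open neighborhood induces a hexagon. Thus $s=\omega=3$, and the minimum in Item~(a) is $a+4$, although $\rho=\chi=4$.
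\end{example}

\begin{remark}
Both propositions use compactness, and we give no explicit bounds on the orders of the resulting finite graphs. We also leave open the minimum in Corollary~\ref{cor:fixed}(a) when $s(\Gr{H})>\omega(\Gr{H})$, and whether \eqref{eq:min1} can always be attained by vertex-transitive graphs.
\end{remark}

\section{Proofs}
\label{sec:proofs}

\subsection{Proofs for Section~\ref{sub:min}}

\subsubsection{Proof of Proposition~\ref{prop:borsuk}}
\label{pf:borsuk}

Let $p=\max_\ell p_\ell$ and $M=m2^k$. One factor contains a finite graph of chromatic number at least $p+2$, and the product of the others contains a clique of size $M/2$. The lower bound $M+p$ follows from \eqref{eq:KM}.

It remains to color $\Bor{p}^{\boxtimes k}\boxtimes\CoG{m}$ with $M+p$ colors. Lemmas~\ref{lem:T} and~\ref{lem:signs} map $(\Sph^p)^k$ into a simplex of dimension $p$, in such a way that the edges above each point are described by a finite graph of signs. Lemmas~\ref{lem:merge}--\ref{lem:family} color these finite graphs continuously over the simplex, spending one color per dimension.

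Let $P=\{0,\ldots,p\}$. For a nonempty set $J\subseteq P$, let $\Sigma_J$ be the simplex of probability vectors supported in $J$.

\begin{lemma}
\label{lem:T}
There is a continuous map $T\colon\Sph^p\times\Sph^p\to\Sph^p$ with $T(-x,y)=-T(x,y)$ and $T(x,-y)=T(x,y)$, such that $T(x,\cdot)$ is finite-to-one for every $x$.
\end{lemma}
\begin{IEEEproof}
For $x\in\Sph^p$ and $i\in P$, define the polynomial
\[
f_{x,i}(\tau)=x_i+\tfrac12\,\tau^{i+1}\sum_{j=0}^px_j\tau^j,
\]
and let $\widetilde T(x,y)=\bigl(f_{x,i}(y_i^2)\bigr)_{i\in P}$. Since $\sum_iy_i^2=1$, we have $\|\widetilde T(x,y)-x\|_1\le\frac12\|x\|_1$. Hence $\widetilde T$ never vanishes, and $T=\widetilde T/\|\widetilde T\|$ is continuous, odd in $x$, and even in $y$.

Fix $x,w\in\Sph^p$. A solution of $T(x,y)=w$ gives, with $\tau_i=y_i^2$, a point of the complex algebraic set
\[
Z=\Bigl\{(\tau,\lambda)\in\mathbb{C}^{p+1}\times\mathbb{C}:\
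\sum_{i\in P}\tau_i=1,\ \ f_{x,i}(\tau_i)=\lambda w_i\ \text{ for all }i\in P\Bigr\}.
\]
Each $\tau$ arises from finitely many $y$, and a bounded complex affine algebraic set is finite. It thus suffices to show that $Z$ is bounded.

Let $d$ be the largest index with $x_d\ne0$, so $f_{x,i}$ has degree $d+i+1\ge1$. A bound on $\lambda$ therefore bounds $\tau$. Suppose that $|\lambda|\to\infty$ along a sequence in $Z$. If $w_i=0$, then $\tau_i$ stays bounded. If $w_i\ne0$, then $|\tau_i|/|\lambda|^{1/(d+i+1)}$ tends to a positive constant. These exponents are distinct, so the least index $i$ with $w_i\ne0$ gives a term that dominates all the others. Hence $|\sum_i\tau_i|\to\infty$, a contradiction.
\end{IEEEproof}

For $z,z'\in(\Sph^p)^k$ and $\sigma\in\{\pm1\}^k$, say that $z'$ is \emph{$\varepsilon$-close to $\sigma z$} if $\|z'_\ell-\sigma_\ell z_\ell\|<\varepsilon$ for all $\ell\in[k]$. Write $z_{<i}=(z_1,\ldots,z_{i-1})$.

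\begin{lemma}
\label{lem:signs}
There exist $\varepsilon_1>0$, a continuous map $t\colon(\Sph^p)^k\to\Sigma_P$ with $t(\sigma z)=t(z)$ for all $\sigma$, and functions $r_1,\ldots,r_k\colon(\Sph^p)^k\to\{\pm1\}^P$ with the following property. If $z'$ is $\varepsilon_1$-close to $\sigma z$ and $z'_{<i}=z_{<i}$, then
\begin{equation}
\label{eq:signs}
r_i(z')_j=\sigma_i\,r_i(z)_j\quad\text{for all }j\in P\text{ with }t(z)_j>0.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\Phi_k(z)=z_k$, and $\Phi_i(z)=T(z_i,\Phi_{i+1}(z))$ for $i<k$. Then $\Phi_i(\sigma z)=\sigma_i\Phi_i(z)$. Let $\pi(z)$ be the image of $\Phi_1(z)$ in the projective space $\Reals\mathrm{P}^p$, so $\pi(\sigma z)=\pi(z)$.

For $u\in(\Sph^p)^{i-1}$, let $\Psi_u\colon\Sph^p\to\Reals\mathrm{P}^p$ be the map $T(u_1,\cdot)\circ\ldots\circ T(u_{i-1},\cdot)$ followed by the projection. For $i=1$, it is the projection alone. It is finite-to-one by Lemma~\ref{lem:T}, the point $\Psi_u(y)$ is jointly continuous in $(u,y)$, and
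\begin{equation}
\label{eq:factor}
\pi(z)=\Psi_{z_{<i}}\bigl(\Phi_i(z)\bigr),\qquad i\in[k].
\end{equation}

We claim that there is $\gamma>0$ such that, for all $i\in[k]$, $u\in(\Sph^p)^{i-1}$ and $q\in\Reals\mathrm{P}^p$, some unit vector $e(u,q)$ satisfies
\begin{equation}
\label{eq:gamma}
|\langle e(u,q),y\rangle|>\gamma\quad\text{for all }y\in\Sph^p\text{ with }\mathrm{dist}(\Psi_u(y),q)\le\gamma.
\end{equation}
Otherwise, take a counterexample $(u^{(N)},q^{(N)})$ for each $\gamma=1/N$. Along a subsequence, $i$ is constant and these pairs converge to some $(u,q)$. Choose a unit vector $e$ that is orthogonal to no point of the finite set $\Psi_u^{-1}(q)$. For each $N$ in the subsequence, there is $y^{(N)}\in\Sph^p$ with
\[
|\langle e,y^{(N)}\rangle|\le1/N,\qquad
\mathrm{dist}\bigl(\Psi_{u^{(N)}}(y^{(N)}),q^{(N)}\bigr)\le1/N.
\]
A limit point of $y^{(N)}$ lies in $\Psi_u^{-1}(q)$ and is orthogonal to $e$. This contradiction proves the claim. Fix the vectors $e(u,q)$; they need not depend continuously on $u$.

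Triangulate $\Reals\mathrm{P}^p$ with simplices of diameter less than $\gamma$, and pass to the barycentric subdivision. Label each vertex by the dimension of the simplex of which it is the barycenter. The labels lie in $P$ and are distinct within every simplex. Let $\beta_q$ be the barycentric coordinate function of the vertex $q$. Define $t(z)$ by normalizing the vector with entries
\[
\sum_{q\text{ of label }j}\max\Bigl\{\beta_q(\pi(z))-\frac1{2(p+1)},\,0\Bigr\},\qquad j\in P.
\]
This vector is nonzero, since some barycentric coordinate is at least $1/(p+1)$.

For given $z$ and $j$, at most one vertex $q$ of label $j$ has $\beta_q(\pi(z))>0$. If there is none, set $r_i(z)_j=1$. Otherwise, set
\[
r_i(z)_j=\mathrm{sign}\,\bigl\langle e(z_{<i},q),\Phi_i(z)\bigr\rangle.
\]
By \eqref{eq:factor} and \eqref{eq:gamma}, this inner product exceeds $\gamma$ in absolute value.

By uniform continuity, there is $\varepsilon_1>0$ such that
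\[
|\beta_q(\pi(z'))-\beta_q(\pi(z))|<\frac1{2(p+1)},\qquad
\|\Phi_i(z')-\sigma_i\Phi_i(z)\|<\gamma
\]
for all vertices $q$ and all $i$, whenever $z'$ is $\varepsilon_1$-close to $\sigma z$. If $t(z)_j>0$, the first inequality shows that $r_i(z)_j$ and $r_i(z')_j$ are defined by the same vertex $q$. If also $z'_{<i}=z_{<i}$, they are defined by the same vector $e(z_{<i},q)$. The second inequality then gives \eqref{eq:signs}.
\end{IEEEproof}

\begin{lemma}
\label{lem:merge}
Let $n\ge\kappa\ge1$. There is a continuous map
\[
\Gamma\colon\Hom(\CoG{\kappa},[n])\times\Hom(\CoG{\kappa},[n])\times[0,1]\to\Hom(\CoG{\kappa},[n+1])
\]
with $\Gamma(c,c',0)=c$ and $\Gamma(c,c',1)=c'$, such that every color in $[n]$ used by $\Gamma(c,c',\tau)$ is used by $c$ or by $c'$.
\end{lemma}
\begin{IEEEproof}
Consider the convex set $Q=\{\mu\in[0,1]^n:\sum_j\mu_j=\kappa\}$. For $\mu\in Q$, divide $[0,\kappa]$ into consecutive intervals $I_1,\ldots,I_n$ of lengths $\mu_1,\ldots,\mu_n$. For $i\in[\kappa]$, let
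\[
W_i=\Bigl[i-1+\frac{i-1}{\kappa},\ i-1+\frac{i}{\kappa}\Bigr]\subseteq[0,\kappa].
\]
Let $R(\mu)$ assign to vertex $i$ the probability vector $\bigl(\kappa\,|I_j\cap W_i|\bigr)_{j\in[n]}$, where $|\cdot|$ denotes length. Consecutive intervals $W_i$ are at distance~$1$, so no $I_j$ meets two of them in positive length. Thus $R\colon Q\to\Hom(\CoG{\kappa},[n])$ is continuous, and $R(\mu)$ uses only colors in the support of $\mu$.

For $c\in\Hom(\CoG{\kappa},[n])$, the vector $\mu(c)=\sum_ic(i)$ lies in $Q$. We construct a homotopy from $c$ to $R(\mu(c))$ by induction on the dimension of the cells. A closed cell $E$ consists of all $c$ such that each $c(i)$ is supported in $A_i$, where $A_1,\ldots,A_\kappa\subseteq[n]$ are given disjoint nonempty sets. With $L_E=\bigcup_iA_i$, its dimension is $|L_E|-\kappa$.

We require the homotopy to send $E\times[0,1]$ into $\Hom(\CoG{\kappa},L_E\cup\{n+1\})$. On the boundary of $E\times[0,1]$, it is already defined and satisfies this requirement. That boundary is a sphere of dimension $|L_E|-\kappa$, so Item~(c) of Section~\ref{sec:prelim} supplies the extension. Taking the smallest cell that contains $c$ shows that the path from $c$ to $R(\mu(c))$ uses only $n+1$ and colors used by $c$.

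Now let $\Gamma(c,c',\cdot)$ be the concatenation of this path, the image under $R$ of the segment from $\mu(c)$ to $\mu(c')$, and the reverse of the path from $c'$ to $R(\mu(c'))$.
\end{IEEEproof}

For a nonempty set $J\subseteq P$, define a finite graph $\Gr{X}_J=\Gr{X}_J^{k,m}$ on the tuples $(r_1,\ldots,r_k,v)$ with $r_i\in\{\pm1\}^J$ and $v\in[m]$. Such a tuple is adjacent to $(r'_1,\ldots,r'_k,v')$ in the following two cases:
\begin{itemize}
\item for some $i\in[k]$, we have $r'_i=-r_i$, and $r'_\ell=r_\ell$ for all $\ell<i$;
\item $r'_\ell=r_\ell$ for all $\ell\in[k]$, and $v'\ne v$.
\end{itemize}
This graph is a cograph. The next lemma is a higher-dimensional analogue, for these graphs, of the fact that colorings of a cograph can be transformed into one another with one spare color \cite{BB}.

\begin{lemma}
\label{lem:null}
For $n\ge M$, the inclusion $\Hom(\Gr{X}_J,[n])\to\Hom(\Gr{X}_J,[n+1])$ is null-homotopic.
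\end{lemma}
\begin{IEEEproof}
Fix $n$, and call a graph \emph{flexible} if the corresponding inclusion is null-homotopic. Lemma~\ref{lem:merge}, with $c'$ held fixed, shows that $\CoG{M}$ is flexible.

Suppose that a graph $\Gr{Y}$ has disjoint cliques $A$ and $A'$ of the same size $\kappa\le n$, with no edges between them. Suppose also that every other vertex is adjacent to all of $A\cup A'$ or to none of it. We claim that $\Gr{Y}$ is flexible if $\Gr{Y}-A'$ is flexible.

Identify both cliques with $\CoG{\kappa}$. For $c\in\Hom(\Gr{Y},[n])$, replace $c|_{A'}$ by $\Gamma(c|_{A'},c|_A,\tau)$ and leave the other vertices unchanged. An outside neighbor of $A'$ uses neither $n+1$ nor any color that $c$ uses on $A\cup A'$. This is therefore a homotopy in $\Hom(\Gr{Y},[n+1])$. It joins the inclusion to the composition
\[
\Hom(\Gr{Y},[n])\to\Hom(\Gr{Y}-A',[n])\to\Hom(\Gr{Y}-A',[n+1])\to\Hom(\Gr{Y},[n+1]),
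\]
whose arrows are restriction, inclusion, and copying from $A$ to $A'$. The middle arrow is null-homotopic, which proves the claim.

In $\Gr{X}_J^{k,m}$, the vertices with a given prefix $(r_1,\ldots,r_{k-1})$ induce a disjoint union of cliques of size $2m$, one for each pair $\{r_k,-r_k\}$. A vertex with a different prefix is adjacent to all of these vertices or to none. Deletions of the above kind thus leave one clique for each prefix, and the remaining graph is isomorphic to $\Gr{X}_J^{k-1,2m}$. After $k$ rounds we reach $\Gr{X}_J^{0,M}=\CoG{M}$, so $\Gr{X}_J$ is flexible.
\end{IEEEproof}

For a vertex $\xi$ of $\Gr{X}_P$, let $\xi|_J$ be the vertex of $\Gr{X}_J$ obtained by restricting each sign vector to $J$.

\begin{lemma}
\label{lem:family}
There is a continuous map $t\mapsto c_t$ from $\Sigma_P$ to $\Hom(\Gr{X}_P,[M+p])$ with the following property. If $t\in\Sigma_J$ and $\xi|_J\sim\xi'|_J$ in $\Gr{X}_J$, then $c_t(\xi)$ and $c_t(\xi')$ have disjoint supports.
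\end{lemma}
\begin{IEEEproof}
For $\emptyset\ne J'\subseteq J$, restriction is a surjective homomorphism $\Gr{X}_J\to\Gr{X}_{J'}$. By composing with restrictions, we may regard
\[
\Hom(\Gr{X}_{J'},L)\subseteq\Hom(\Gr{X}_J,L)\subseteq\Hom(\Gr{X}_P,L).
\]
It suffices to define $c_t$ on each face $\Sigma_J$ with values in $\Hom(\Gr{X}_J,[M+|J|-1])$, which we do by induction on $|J|$. If $|J|=1$, then $\Sigma_J$ is a point and $\Gr{X}_J\cong\CoG{M}$, so any proper $M$-coloring will do. If $|J|\ge2$, the map is already defined on the boundary of $\Sigma_J$, with values in $\Hom(\Gr{X}_J,[M+|J|-2])$. By Lemma~\ref{lem:null}, it extends over $\Sigma_J$ when one more color is allowed.
\end{IEEEproof}

We now complete the proof of Proposition~\ref{prop:borsuk}. Let $n=M+p$. By uniform continuity, there is $0<\varepsilon_0\le\varepsilon_1$ such that
\begin{equation}
\label{eq:unif}
\|c_{t(z)}(\xi)-c_{t(z')}(\xi)\|_\infty<\frac1n\quad\text{for all }\xi\in\V{\Gr{X}_P},
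\end{equation}
whenever $z'$ is $\varepsilon_0$-close to some $\sigma z$. Let $\varepsilon\le\varepsilon_0$. To a vertex $(z,v)$ of $\Bor{p}^{\boxtimes k}\boxtimes\CoG{m}$, associate $\xi=(r_1(z),\ldots,r_k(z),v)$. Give $(z,v)$ the least color that has probability at least $1/n$ under $c_{t(z)}(\xi)$.

Let $(z,v)\sim(z',v')$, with associated tuples $\xi$ and $\xi'$, and let $J$ be the support of $t(z)$. Put $\sigma_\ell=1$ if $z'_\ell=z_\ell$, and $\sigma_\ell=-1$ otherwise. Then $z'$ is $\varepsilon$-close to $\sigma z$. If $z=z'$, then $v\ne v'$, and so $\xi|_J\sim\xi'|_J$. Otherwise, let $i$ be the first index with $z_i\ne z'_i$. Applying \eqref{eq:signs} to the indices $1,\ldots,i$ shows that, on $J$, the first $i-1$ sign vectors agree and the $i$-th ones are opposite. Again $\xi|_J\sim\xi'|_J$.

By Lemma~\ref{lem:family}, $c_{t(z)}(\xi)$ and $c_{t(z)}(\xi')$ have disjoint supports. The color of $(z,v)$ lies in the first support. By \eqref{eq:unif}, the color of $(z',v')$ lies in the second. The coloring is therefore proper.

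\subsubsection{Proof of Corollary~\ref{cor:min}}
\label{pf:min}

We first pass to finite regular graphs.

\begin{lemma}
\label{lem:finite}
For every $p\ge0$ and all sufficiently small $\varepsilon>0$, there is a finite, connected, regular and triangle-free graph $\Gr{F}(p,\varepsilon)$ of chromatic number $p+2$ that has a homomorphism to $\Bor{p}$.
\end{lemma}
\begin{IEEEproof}
Start with a finite connected subgraph of $\Bor{p}$ of chromatic number at least $p+2$. Let $d$ be its maximum degree, and let $f$ be its inclusion map. If the graph is not regular, take two copies of it and join the two copies of every vertex of degree less than $d$. The map that equals $f$ on one copy and $-f$ on the other is again a homomorphism to $\Bor{p}$. The new graph is connected, has maximum degree $d$, and has a larger minimum degree. Repeating this step yields a regular graph. It is triangle-free and $(p+2)$-colorable because $\Bor{p}$ is, by \eqref{eq:borsuk} with $k=m=1$.
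\end{IEEEproof}

Let $\Gr{F}_\ell=\Gr{F}(a_\ell-2,\varepsilon)$, with $\varepsilon$ small enough for the finitely many applications of Proposition~\ref{prop:borsuk} below.

\emph{Proof of Item~(a):} For each $\ell$, the product of the other factors contains a clique of size $2^{k-1}$, so the lower bound follows from \eqref{eq:KM}. By Proposition~\ref{prop:borsuk} with $m=1$, it is attained by $\Gr{G}_\ell=\Gr{F}_\ell$.

\emph{Proof of Item~(b):} The product contains $\CoG{\Omega}$, and it contains $\Gr{G}_\ell\boxtimes\CoG{\Omega/\omega_\ell}$ for every $\ell$. Together with \eqref{eq:KM}, this gives the lower bound.

For the upper bound, let $\Gr{G}_\ell$ be the disjoint union of $\Gr{F}_\ell$ and $\CoG{\omega_\ell}$, which has the prescribed parameters. The strong product is a disjoint union of graphs indexed by the sets $I\subseteq[k]$. The graph indexed by $I$ is the product of the graphs $\Gr{F}_\ell$, $\ell\in I$, and a clique of size $m_I=\prod_{\ell\notin I}\omega_\ell$. For $I=\emptyset$, it needs $\Omega$ colors. Otherwise, choose $\ell\in I$ with the largest $a_\ell$. By Proposition~\ref{prop:borsuk}, it needs at most
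\[
m_I\,2^{|I|}+a_\ell-2\le\frac{2\Omega}{\omega_\ell}+a_\ell-2
\]
colors, where the inequality holds since all the clique numbers are at least~$2$.

\subsection{Proofs for Section~\ref{sub:theta}}

\subsubsection{Proof of Corollary~\ref{cor:theta}}
\label{pf:theta}

Let $p=a-2$, and choose $m\in\naturals$ such that $(2+p/m)^k\le2^k+1$ for all $k\in[K]$. Let $\Gr{G}=\Gr{F}(p,\varepsilon)$. For small $\varepsilon$, Proposition~\ref{prop:borsuk} and \eqref{eq:KM} give $\chi(\Gr{G}^{\boxtimes k})=2^k+p$ for $k\in[K]$, and also $\chi(\Gr{G}\boxtimes\CoG{m})=2m+p$.

Since $\rho(\CoG{m})=m$, the last equality and \eqref{eq:sason} imply that $\rho(\Gr{G})\le2+p/m$. On the other hand, $\Gr{G}$ is connected, regular of some degree $d$, and not bipartite. Hence $-d<\lambda_{\min}<0$, and \eqref{eq:ratio} gives $\rho(\Gr{G})>2$. Thus $2^k<\rho(\Gr{G})^k\le2^k+1$ for all $k\in[K]$.

\subsubsection{Proof of Corollary~\ref{cor:bits}}
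\label{pf:bits}

The condition $b_1(\Gr{G})=b$ means that $2^{b-1}+1\le\chi(\Gr{G})\le2^b$. By Corollary~\ref{cor:min}(a) with identical factors, the least possible value of $\chi(\Gr{G}^{\boxtimes k})$ is $2^k+2^{b-1}-1$. With $j=\max\{k,b-1\}$, this number lies strictly between $2^j$ and $2^{j+1}$. The least possible value of $b_k(\Gr{G})$ is therefore $j+1$.

\subsection{Proofs for Section~\ref{sub:fixed}}

\subsubsection{Proof of Proposition~\ref{prop:fixed}}
\label{pf:fixed}

The lower bound follows by applying \eqref{eq:KM} to a finite subgraph of $\Bor{p}$ of chromatic number at least $p+2$. For the upper bound, we assign sets of colors to points of the sphere by Gale's lemma, as in B\'{a}r\'{a}ny's proof of Kneser's conjecture \cite{Barany}. These sets are then perturbed differently for different vertices of $\Gr{H}$.

Let $s=s(\Gr{H})$, $D=\Delta+1$ and $n=p+2s$. For $x\in\Reals^{p+1}$, define
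\[
f_j(x)=(-1)^j\sum_{i=0}^px_i\,j^i,\qquad j\in[n].
\]
By Gale's lemma, at least $s$ of these linear forms are positive at every $x\in\Sph^p$.

Let $\hat x\in\Reals^{4D}$ consist of the last $4D$ coordinates of $x$. Since $n>12hD$, we can choose pairwise disjoint sets $J_w\subseteq[n]$ of size $12D-1$, one for each $w\in\V{\Gr{H}}$. Apply Gale's lemma with $d=4D-1$ and $b=4D$. For each $w$, it gives linear forms $g_j(x)$, $j\in J_w$, that depend only on $\hat x$, such that at least $4D$ of them are positive whenever $\hat x\ne0$.

Let $\eta>0$. For $v\in\V{\Gr{H}}$ and $j\in J_w$, define
\[
\varphi_{v,j}(x)=
\begin{cases}
f_j(x)+\eta\,g_j(x), & v\notin N[w],\\
f_j(x)-\eta\,g_j(x), & v=w,\\
f_j(x)-\eta\,|g_j(x)|, & v\sim w.
\end{cases}
\]
If $j$ lies in none of the sets $J_w$, let $\varphi_{v,j}=f_j$. For sufficiently small $\eta$, the following hold at every $x\in\Sph^p$.
\begin{enumerate}[(i)]
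\item If $v'\in N[v]$, then $\varphi_{v,j}(x)+\varphi_{v',j}(-x)\le0$ for all $j\in[n]$.
\item At least $s$ indices $j$ satisfy $\min_v\varphi_{v,j}(x)>0$.
\item If $u\notin N[w]$, then at least $4D$ indices $j$ satisfy $\max\{\varphi_{u,j}(x),\varphi_{w,j}(-x)\}>0$.
\end{enumerate}

In (i), the terms $f_j$ cancel, so only the case $j\in J_w$ needs checking. If $v$ or $v'$ is a neighbor of $w$, its perturbation is $-\eta|g_j(x)|$, and the other perturbation is at most $\eta|g_j(x)|$. Otherwise, $v$ and $v'$ both equal $w$ or both lie outside $N[w]$, and the perturbations cancel.

Property (ii) holds for small $\eta$ because the $s$-th largest of the numbers $f_j(x)$ has a positive minimum on $\Sph^p$.

For (iii), suppose first that $\hat x\ne0$. For $j\in J_w$ we have $\varphi_{u,j}(x)+\varphi_{w,j}(-x)=2\eta g_j(x)$, which is positive for at least $4D$ indices. If $\hat x=0$, all perturbations vanish, and the maximum in (iii) equals $|f_j(x)|$. The nonzero polynomial with coefficient vector $x$ then has degree at most $p-4D$, so $f_j(x)\ne0$ for at least $n-p+4D\ge4D$ indices.

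Order statistics of finitely many continuous functions are continuous. By compactness, there is thus $\delta>0$ such that (ii) and (iii) hold with ``$>2\delta$'' in place of ``$>0$''. Take $\varepsilon$ so small that each $\varphi_{v,j}$ changes by less than $\delta$ between points of $\Sph^p$ at distance less than $\varepsilon$. Define lists of colors by
\[
L(x,v)=\{j\in[n]:\varphi_{v,j}(x)>\delta\}.
\]
If $x\sim x'$ in $\Bor{p}$, then $x'$ is within distance $\varepsilon$ of $-x$. Properties (i)--(iii) therefore give, respectively,
\begin{align}
&L(x,v)\cap L(x',v')=\emptyset &&\text{if }x\sim x'\text{ and }v'\in N[v],\label{eq:L1}\\
&\Bigl|\bigcap\nolimits_vL(x,v)\Bigr|\ge s &&\text{for all }x,\label{eq:L2}\\
&|L(x,u)|+|L(x',w)|\ge4D &&\text{if }x\sim x'\text{ and }u\notin N[w].\label{eq:L3}
\end{align}

Call $x$ \emph{rich} if $|L(x,v)|\ge2D$ for all $v$. We properly color the copy $\{x\}\times\Gr{H}$ according to three cases.
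\begin{enumerate}[(1)]
\item If $x$ is rich, color it greedily from the lists $L(x,v)\setminus[D]$. Each of these has at least $\Delta+1$ elements.
\item If $x$ is not rich but all its neighbors are rich, ignore the lists and color it greedily from $[D]$.
\item Otherwise, $x$ has a neighbor $x'$ with $|L(x',w)|<2D$ for some $w$. By \eqref{eq:L3}, $|L(x,u)|>2D$ for all $u\notin N[w]$. Color $N[w]$ with $s$ colors from the intersection in \eqref{eq:L2}, which is possible by the definition of $s$. Then color the remaining vertices greedily from their lists.
\end{enumerate}

It remains to check the edges between the copies above adjacent points $x$ and $x'$. If neither point falls under Case~(2), both copies are colored from their lists, and \eqref{eq:L1} excludes a conflict. If one of them falls under Case~(2), the other is rich, so one copy uses only colors in $[D]$ and the other avoids them. This is a proper $n$-coloring, which proves \eqref{eq:fixed}.

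\subsubsection{Proof of Corollary~\ref{cor:fixed}}
\label{pf:corfixed}

In Item~(a), the lower bound is \eqref{eq:KM}. By Lemma~\ref{lem:finite} and Proposition~\ref{prop:fixed}, it is attained by $\Gr{G}=\Gr{F}(a-2,\varepsilon)$ for small $\varepsilon$.

If $\Gr{H}$ is triangle-free and has an edge, then its closed neighborhoods induce stars, so $s(\Gr{H})=\omega(\Gr{H})=2$ and Item~(a) applies. If $\Gr{H}$ contains a triangle, then \eqref{eq:KM} gives $\chi(\Gr{G}\boxtimes\Gr{H})\ge\chi(\Gr{G})+4$. This proves Item~(b).

Finally, by \cite{LPS}, there are connected, triangle-free and non-bipartite Ramanujan graphs $\Gr{H}$ of arbitrarily large degree $d$. They satisfy $\lambda_{\min}\ge-2\sqrt{d-1}$, so \eqref{eq:ratio} gives $\rho(\Gr{H})\ge1+d/(2\sqrt{d-1})$. Applying Item~(a) to these graphs proves Item~(c).

\begin{thebibliography}{99}

\bibitem{AO}
N. Alon and A. Orlitsky, ``Repeated communication and Ramsey graphs,'' \emph{IEEE Trans. Inform. Theory}, vol.~41, pp.~1276--1289, 1995.

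\bibitem{BK}
E. Babson and D. N. Kozlov, ``Complexes of graph homomorphisms,'' \emph{Israel J. Math.}, vol.~152, pp.~285--312, 2006.

\bibitem{Barany}
I. B\'{a}r\'{a}ny, ``A short proof of Kneser's conjecture,'' \emph{J. Combin. Theory Ser.~A}, vol.~25, pp.~325--326, 1978.

\bibitem{BB}
M. Bonamy and N. Bousquet, ``Recoloring graphs via tree decompositions,'' \emph{European J. Combin.}, vol.~69, pp.~200--213, 2018.

\bibitem{dBE}
N. G. de Bruijn and P. Erd\H{o}s, ``A colour problem for infinite graphs and a problem in the theory of relations,'' \emph{Indag. Math.}, vol.~13, pp.~371--373, 1951.

\bibitem{EW}
L. Esperet and D. R. Wood, ``Colouring strong products,'' arXiv:2205.04953, 2022.

\bibitem{Gale}
D. Gale, ``Neighboring vertices on a convex polyhedron,'' in \emph{Linear Inequalities and Related Systems}, Princeton University Press, 1956, pp.~255--263.

\bibitem{KM}
S. Klav\v{z}ar and U. Milutinovi\'{c}, ``Strong products of Kneser graphs,'' \emph{Discrete Math.}, vol.~133, pp.~297--300, 1994.

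\bibitem{Lovasz}
L. Lov\'{a}sz, ``On the Shannon capacity of a graph,'' \emph{IEEE Trans. Inform. Theory}, vol.~25, pp.~1--7, 1979.

\bibitem{LPS}
A. Lubotzky, R. Phillips and P. Sarnak, ``Ramanujan graphs,'' \emph{Combinatorica}, vol.~8, pp.~261--277, 1988.

\bibitem{MF}
F. Martinez-Figueroa, ``Generalized Borsuk graphs,'' arXiv:2110.06453, 2021.

\bibitem{Matousek}
J. Matou\v{s}ek, \emph{Using the Borsuk--Ulam Theorem}, Springer, 2003.

\bibitem{Raanes}
S. Raanes, ``Counterexamples to the weak Hedetniemi conjecture,'' arXiv:2608.07818, 2026.

\bibitem{Sason}
I. Sason, ``Observations on the Lov\'{a}sz $\theta$-function, graph capacity, eigenvalues, and strong products,'' \emph{Entropy}, vol.~25, no.~1, paper~104, 2023.

\bibitem{Shannon}
C. E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inform. Theory}, vol.~2, no.~3, pp.~8--19, 1956.

\bibitem{Stahl}
S. Stahl, ``$n$-tuple colorings and associated graphs,'' \emph{J. Combin. Theory Ser.~B}, vol.~20, pp.~185--203, 1976.

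\bibitem{Vesztergombi}
K. Vesztergombi, ``Some remarks on the chromatic number of the strong product of graphs,'' \emph{Acta Cybernetica}, vol.~4, no.~2, pp.~207--212, 1979.

\bibitem{Witsenhausen}
H. S. Witsenhausen, ``The zero-error side information problem and chromatic numbers,'' \emph{IEEE Trans. Inform. Theory}, vol.~22, pp.~592--593, 1976.

\bibitem{Zerovnik}
J. \v{Z}erovnik, ``Chromatic numbers of the strong product of odd cycles,'' \emph{Math. Slovaca}, vol.~56, no.~4, pp.~379--385, 2006.

\end{thebibliography}

\end{document}
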